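\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbf{Mb}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\ch}{\mathbf{ch}}
\newcommand{\an}{\mathbf{an}}
\newcommand{\de}{\mathbf{de}}
\newcommand{\nb}{\mathbf{ne}}
\newcommand{\core}{\mathbf{core}}
\newcommand{\bl}{\mathbf{bl}}
\newcommand{\req}{\mathbf{req}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
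\newcommand{\cbs}{\texttt{CBS}}

\title{The Smallest Search Space for Causal Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of features that $m$-separates the target from the context variables gives a predictor that transfers across domains. Javidian, Pandey and Jamshidi confine the search for the best such set to the $2^k$ subsets of the $k$ features in the target's Markov blanket. We determine, for every acyclic directed mixed graph, the smallest family that can replace these subsets. It contains a best separating set for every distribution, loss and domain, and each of its members is needed for some faithful Gaussian distribution. The family has at most $2^{\lfloor k/2\rfloor}$ members, and at most $2^h$ when there are $h$ hidden variables. Given the graph, it can be listed within these bounds up to a polynomial factor. The bound $2^h$ is attained, and under the Strong Exponential Time Hypothesis no algorithm finds a best set with a smaller base. In terms of $k$, some graphs need $2^{\lfloor k/3\rfloor}$ sets. Deciding whether one set is best for all distributions is coNP-complete.
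\end{abstract}

\section{Introduction}\label{sec:intro}
A predictor is often trained in one population and used in another. Suppose that the differences between the populations are described by context variables $C$ in a causal graph. If a feature set $S$ $m$-separates the target $T$ from $C$, then the conditional distribution of $T$ given $S$ is the same in all of them. Domain adaptation then becomes the problem of choosing the most predictive \emph{separating set} \cite{magliacane,rojas}.

The main theorem of Javidian, Pandey and Jamshidi \cite[Theorem 1]{jpj} says that this choice can be made inside the Markov blanket of $T$. If the blanket contains $k$ features, this leaves $2^k$ sets. Without hidden variables a single set, the stable blanket, is enough \cite{pfister}. With hidden variables, the graph may fail to determine the best set.

\begin{example}[Two competing separating sets]\label{ex:one}
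Let $T$ be the severity of a disease, $Y$ a symptom, $X$ the dose of a drug prescribed for another condition, and $Z$ a laboratory value. The dose depends on the hospital's policy $C$, and an unrecorded trait $U$ affects both the dose and the symptom (Figure~\ref{fig:one}). Let $T,C,U$ and the noise terms be independent standard Gaussians, and
\[
Y=aT+U+\varepsilon_Y,\qquad X=C+U+\varepsilon_X,\qquad Z=bT+X+\varepsilon_Z .
\]
All three features lie in the Markov blanket of $T$. The separating sets are $\emptyset$, $\{X\}$, $\{Y\}$ and $\{X,Z\}$, with mean squared errors $1$, $1$, $1/(1+a^2/2)$ and $1/(1+b^2)$. So $\{Y\}$ is best if $a^2>2b^2$, and $\{X,Z\}$ is best if $a^2<2b^2$. Exactly two of the eight subsets have to be compared.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,thick,minimum size=8mm},>=latex,thick]
\node[v,fill=orange!40] (t) at (0,0) {$T$};
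\node[v] (y) at (2,.8) {$Y$};
\node[v] (z) at (2,-.8) {$Z$};
\node[v] (x) at (4,0) {$X$};
\node[v,fill=green!30] (c) at (6,0) {$C$};
\draw[->] (t)--(y); \draw[->] (t)--(z); \draw[->] (x)--(z);
\draw[->] (c)--(x); \draw[<->] (x)--(y);
\end{tikzpicture}
\caption{The graph of Example~\ref{ex:one}. The bidirected edge stands for $U$.}\label{fig:one}
\end{figure}

We ask which sets have to be compared in an arbitrary graph, and how many there can be. We obtain the following results (Section~\ref{sec:theory}).

\noindent$\bullet$ We identify the smallest search space of every graph, and prove that it has at most $2^{\lfloor k/2\rfloor}$ members, at most the square root of the number in \cite{jpj}. An algorithm lists it from the graph in time $2^{k/2}$ times a polynomial (Section~\ref{sec:alg}). The maximal separating sets, which serve as the search space in recent work \cite{kostin}, do not obey this bound (Section~\ref{sec:examples}).

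\noindent$\bullet$ We find the exact worst case for three other parameters. In particular, with $h$ hidden variables it is $2^h$, however large the blanket is.

\noindent$\bullet$ We prove that, under standard hypotheses, a best set cannot be found in time $(2-\epsilon)^h$ or $2^{o(k)}$ times a polynomial. We also prove that deciding whether one set suffices is coNP-complete.

\section{Related Work}\label{sec:related}
\textbf{Causal Inference in Domain Adaptation.} Four lines of work are closest to this paper.
(1) \textbf{Subset search} was introduced in \cite{magliacane,rojas} and localized to the Markov blanket in \cite{jpj}.
(2) \textbf{Stable blankets.} Pfister et al.\ \cite{pfister} treat graphs without hidden variables. Xiang \cite{xiang} allows hidden variables and cycles. That paper builds separating sets, called stable frontiers, by removing suitable colliders with their descendants and taking the blanket of the target in what remains, and it gives conditions for uniqueness. Our candidates are sets of this kind, and we claim no novelty for the construction of a single one. Our results concern the whole family that has to be searched.
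(3) \textbf{Maximal separating sets.} Kostin et al.\ \cite{kostin} aggregate predictors over all inclusion-maximal separating sets. They note, citing Jalaldoust and Bareinboim \cite{jalaldoust}, that there can be $2^{d/4}$ of these among $d$ features.
(4) \textbf{Other criteria.} Worst-case risk over interventions is studied in \cite{liu,kuhne}. Triantafillou et al.\ \cite{triantafillou} find competing feature sets, as in Example~\ref{ex:one}, when predicting the outcome of a treatment.

\noindent\textbf{Counting and Listing Separators.} Markov blankets relative to an ancestral set are due to Richardson \cite{richardson}. Jeong et al.\ \cite{jeong} index them by ancestral c-components; our cores are the analogue in which the target may have children in the ancestral set. All $m$-separators, and all minimal ones, can be listed with polynomial delay \cite{zander}. Mogensen et al.\ \cite{mogensen} relate the number of \emph{minimal} invariant sets to the number of minimal separators of an undirected graph, which is studied in \cite{fomin,gaspers}. Two of our counting steps adapt known arguments: Korhonen's bound on minimal separators by an edge clique cover \cite{korhonen}, and the count of maximal bicliques of a bipartite graph from its smaller side \cite{prisner}.

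\section{Theory}\label{sec:theory}
We state the problem, the assumptions and then the results. Appendix~\ref{app:defs} has the graphical definitions, and Appendix~\ref{app:proofs} has the proofs.

\subsection{Problem: Causal Domain Adaptation}
Let $G$ be an acyclic directed mixed graph (ADMG) on a vertex set $V$, with a target $T\in V$ and a nonempty set $C\subseteq V\setminus\{T\}$ of context variables. The other vertices are \emph{features}. A set $S$ of features is \emph{separating} if $T\ind_m C\mid S$. The Markov blanket $\mb(T)$ is the set of vertices joined to $T$ by a collider path. We put
\[
M=\mb(T)\setminus C,\qquad k=|M|.
\]

Let $P$ be the joint distribution of $V$, pooled over all domains. A \emph{domain} is obtained from $P$ by reweighting with a density that depends only on $C$, for example by conditioning on an event about $C$. For a loss $\ell$, let $f_S$ be the Bayes rule based on $S$, so that $f_S(s)$ minimizes $a\mapsto\E[\ell(T,a)\mid S=s]$. If $S$ is separating, then $f_S$ is a Bayes rule in every domain, and it can be learned in any source domain that covers the relevant values of $S$.

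\begin{task}[Best separating set]
Given a domain, find a separating set $S$ for which $f_S$ has the least expected loss in that domain.
\end{task}

A family of feature sets is a \emph{search space} for $(G,C,T)$ if, provided that separating sets exist, it contains a best one for every distribution, loss and domain allowed below. In this language, \cite[Theorem 1]{jpj} asserts that under its assumptions the subsets of $M$ form a search space.

\subsection{Assumptions}
\begin{assumption}\label{ass}
(a) The variables take values in standard Borel spaces, and $P$ satisfies the global Markov property for $G$.
(b) The loss is nonnegative and measurable, and every feature set has a measurable Bayes rule.
\end{assumption}

Part (b) holds, for instance, for squared loss when $\E T^2<\infty$ and for classification with finitely many labels. Unlike \cite{jpj}, we do not require the context variables to be exogenous, and we assume faithfulness only when the graph has to be inferred (Proposition~\ref{prop:tests}). The extra generality plays no part in our worst-case examples or hardness results. Each graph built for them has one context variable, with no parent, no bidirected edge and no edge to $T$.

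\subsection{Theoretical Results}
The \emph{link graph} $L$ is the undirected graph on $V$ that has an edge for every bidirected edge of $G$ and for every edge $T\to v$. For a set $A$ containing $T$, let $\core(A)$ be the vertex set of the component of $T$ in the subgraph of $L$ induced by $A$. Put
\[
K=\core(V),\qquad F=C\cup\ch(C),\qquad \bl(D)=(D\cup\pa(D))\setminus\{T\}.
\]

\begin{definition}[Candidates]\label{def:cand}
A \emph{base set} is an ancestral set that contains $C\cup\{T\}$. A base set $A$ is \emph{admissible} if $\core(A)\cap F=\emptyset$, and in that case $\core(A)$ is a \emph{feasible core}. A \emph{maximal core} is an inclusion-maximal feasible core. The family of \emph{candidates} is
\[
\cB=\{\bl(D): D\text{ is a maximal core}\}.
\]
\end{definition}

In Example~\ref{ex:one} the maximal cores are $\{T,Y\}$ and $\{T,Z\}$, and the candidates are $\{Y\}$ and $\{X,Z\}$. Our main theorem is the following.

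\begin{theorem}\label{thm:main}
For every $(G,C,T)$, the family $\cB$ is a search space of minimum cardinality, and it has at most $2^{\lfloor k/2\rfloor}$ members. More precisely:
\begin{enumerate}
\item[(a)] Every candidate is a separating subset of $M$. For every separating set $S$ there is a candidate $B$ such that, for all $P$ and $\ell$ satisfying Assumption~\ref{ass} and all measurable $g$,
\[
\E[\ell(T,f_B(B))\mid C]\le \E[\ell(T,g(S,C))\mid C]\quad\text{almost surely}.
\]
\item[(b)] For every candidate $B$ there is a Gaussian distribution, Markov and faithful to $G$, for which the best separating sets under squared loss are, in every domain, exactly the separating supersets of $B$. No separating set contains two candidates.
\item[(c)] We have $|\cB|\le 2^{\lfloor k/2\rfloor}$, and $\cB$ can be listed from $G$ in time $2^{k/2}\poly(|V|)$.
\end{enumerate}
\end{theorem}

The competitor $g$ in (a) may use features outside the blanket and may be refitted in each domain. The argument in \cite{jpj} shows that the blanket contains a separating set whenever one exists. Part (a) adds the comparison of risks with the sets that leave the blanket.

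The next theorem refines the count using three parameters.
\begin{itemize}
\item $r$ is the number of members of $M$ that are an ancestor or a descendant of another member of $M$. Thus $r\le k$.
\item $h$ is the least number of bidirected cliques that cover the bidirected edges inside $K$. If $G$ is the latent projection of a directed acyclic graph (DAG), then $h$ is at most the number of its hidden variables.
\item $m$ is the number of vertices of $K\setminus\{T\}$ that have a bidirected edge.
\end{itemize}
Let $\sigma(j)$ be the largest number of minimal $s$--$t$ separators in an undirected graph with $j$ vertices besides $s$ and $t$. It is known that $\sigma(j)=O(j\varphi^j)$, where $\varphi=(1+\sqrt5)/2$ \cite{fomin,gaspers}. Let $N(j)$ be the largest value of $|\cB|$ over all instances with $k\le j$.

\begin{theorem}\label{thm:sharp}
Let $\mu=\min\{2^{\lfloor r/2\rfloor},\,2^h,\,\sigma(m)\}$. Then $|\cB|\le\mu$, and $\cB$ can be listed from $G$ in time $\mu\cdot\poly(|V|)$. All three bounds are exact: for every $j\ge0$, the maximum of $|\cB|$ is $2^{\lfloor j/2\rfloor}$ subject to $r\le j$, is $2^j$ subject to $h\le j$, and is $\sigma(j)$ subject to $m\le j$. Moreover,
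\[
2^{\lfloor j/3\rfloor}\le N(j)\le 2^{\lfloor j/2\rfloor}\qquad\text{and}\qquad N(2j)\ge\sigma(j).
\]
\end{theorem}

The case $h=0$ recovers the uniqueness of the stable blanket \cite{pfister}. We do not determine the growth rate of $N$. By the last inequality, proving that the base $2^{1/3}$ is optimal would lower the base $\varphi\approx1.618$ in the bound for minimal separators to $2^{2/3}\approx1.587$.

An algorithm might hope to use the numerical parameters of the model and so avoid looking at every candidate. Call \emph{Gaussian selection} the following problem. The input is $(G,C,T)$ and the rational, positive definite covariance matrix of a Gaussian distribution that is Markov to $G$. The output is a separating set $S$ minimizing $\Var(T\mid S)$, if there is one. Theorems~\ref{thm:main} and~\ref{thm:sharp} solve it in time $\min\{2^h,2^{k/2}\}$ times a polynomial in the input length.

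\begin{theorem}\label{thm:hard}
(a) Gaussian selection cannot be solved in time $(2-\epsilon)^h$ times a polynomial, for any $\epsilon\in(0,1)$, unless the Strong Exponential Time Hypothesis fails. It cannot be solved in time $2^{o(k)}$ times a polynomial unless the Exponential Time Hypothesis fails.

(b) Deciding whether $|\cB|=1$ is coNP-complete. Unless $\mathrm{P}=\mathrm{NP}$, the family $\cB$ cannot be listed in time polynomial in $|V|+|\cB|$.
\end{theorem}

By Theorem~\ref{thm:main}, $|\cB|=1$ holds exactly when one separating set is best for all distributions, losses and domains. So, unless $\mathrm{P}=\mathrm{NP}$, no graphical criterion that can be checked in polynomial time characterizes this situation.

\section{\cbs: Candidate Blanket Search}\label{sec:alg}
The algorithm behind Theorem~\ref{thm:main}(c) uses the fact that a maximal core can be reconstructed from those of its ancestors that lie outside it. For a feasible core $D$, write $A_D=\an(D\cup C)$. A \emph{seed} of a maximal core $D$ is a base set $J$ with
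\begin{equation}\label{eq:seed}
J\subseteq A_D\qquad\text{and}\qquad A_D\cap K\subseteq D\cup J .
\end{equation}
Write $u\prec v$ if $u$ is an ancestor of $v$ and $u\ne v$. Let $M_0\subseteq M$ be the set of $r$ features that are comparable under $\prec$ to another member of $M$. Let $\nb(X)$ be the set of vertices outside $X$ that have a neighbour in $X$ in the link graph.

\noindent\textbf{Step 1.} Call $\textsc{Seeds}(\emptyset,M_0)$ of Algorithm~\ref{alg:seeds}. This produces at most $2^{\lfloor r/2\rfloor}$ base sets, among them a seed of every maximal core.

\noindent\textbf{Step 2.} For each of these sets $J$ and each $x\in K$, put
\[
\req_J(x)=\bigl(\nb(x)\cap J\bigr)\cup\bigl((\an(x)\cap K)\setminus J\bigr).
\]
Start from $X=K\setminus F$, and delete vertices $x$ with $\req_J(x)\not\subseteq X$ for as long as there are any. Call the result $X(J)$. If $T\in X(J)$, record $D=\core(X(J))$.

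\noindent\textbf{Step 3.} Keep a recorded set $D$ if $\an(D\cup C\cup\{v\})$ is inadmissible for every $v\in\nb(D)$. After repetitions are removed, the sets $\bl(D)$ form $\cB$. Fit one predictor for each of them and return the best. If $\cB$ is empty, no separating set exists.

\begin{algorithm}[ht]
\caption{$\textsc{Seeds}(I,Q)$}\label{alg:seeds}
\KwIn{Disjoint sets $I,Q\subseteq M_0$ of included and undecided features.}
\eIf{there are $u\prec v\prec w$ in $Q$}{
$\textsc{Seeds}(I\cup\{u,v\},\,Q\setminus\{u,v\})$\;
$\textsc{Seeds}(I,\,Q\setminus\{v,w\})$\;
}{
$U\gets\{u\in Q: u\prec v\text{ for some }v\in Q\}$ and $Z\gets Q\setminus U$\;
\eIf{$|U|\le|Z|$}{
$\mathcal{Y}\gets\{Y:Y\subseteq U\}$\;
}{
$\mathcal{Y}\gets\{U\cap\an(Z'):Z'\subseteq Z\}$\;
}
output $\an(C\cup\{T\}\cup I\cup Y)$ for each $Y\in\mathcal{Y}$\;
}
\end{algorithm}

The algorithm of \cite{jpj} does not need the graph, and the candidates can also be found without it. First find $\mb(T)$, as in \cite{jpj}, and then use the following description.

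\begin{proposition}\label{prop:tests}
Let $P$ be Markov and faithful to $G$. For each inclusion-maximal $S\subseteq M$ with $T\ind C\mid S$, let $S^\flat$ be the set of those $v\in S$ for which $T\ind v\mid S\setminus\{v\}$ fails. Then $\cB$ consists of the inclusion-maximal sets among the $S^\flat$.
\end{proposition}

\begin{remark}\label{rem:tests}
This route uses at most $(k+1)2^k$ tests and leaves at most $\mu$ predictors to compare. The tests refer to the pooled distribution. If $T$ is missing in the target domain, further assumptions are needed to infer their outcomes, as in \cite{magliacane,jpj}.

The base $2$ in the number of tests cannot be lowered, by a standard adversary argument (compare \cite{mokhtarian,mones}). For $S\subsetneq M$, take a complete DAG in the order $c,S,T,M\setminus S$, with $C=\{c\}$, and delete the edge $c\to T$. Its only separation is $T\ind_m c\mid S$. An answer ``dependent'' excludes at most one of these $2^k-1$ graphs. Hence a deterministic procedure that uses only independence tests needs $2^k-2$ of them in the worst case to find any separating set. Our savings in running time require the graph, while the savings in the number of predictors do not.
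\end{remark}

\section{Worked Examples}\label{sec:examples}
Table~\ref{tab} compares the three search spaces on graphs made of $q$ copies of a small pattern, which share only $T$ and one context variable $c$. The entries are exact counts. In the first two rows, a set is separating precisely when it omits a feature from every copy (Proposition~\ref{prop:blanket}). The only candidate omits the children of $c$. In the last row, each copy independently offers the two choices of Example~\ref{ex:one}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Pattern & $k$ & Subsets of $M$ \cite{jpj} & Maximal separating sets \cite{kostin} & $|\cB|$\\
\midrule
$T\to a\leftrightarrow x\gets c$ & $2q$ & $4^q$ & $2^q$ & $1$\\
$T\to a\leftrightarrow y\leftrightarrow x\gets c$ & $3q$ & $8^q$ & $3^q$ & $1$\\
Figure~\ref{fig:one} & $3q$ & $8^q$ & $2^q$ & $2^q$\\
\bottomrule
\end{tabular}
\caption{Sizes of three search spaces.}\label{tab}
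\end{table}

In the second row there are $3^{k/3}>2^{k/2}$ maximal separating sets. Theorem~\ref{thm:main}(c) therefore cannot be obtained by counting those sets.

\section*{Conclusion}
The best separating set can always be chosen from at most $\min\{2^{\lfloor k/2\rfloor},2^h\}$ subsets of the Markov blanket, and for each graph no smaller family than $\cB$ will do. The dependence on the number of hidden variables is exact. The worst-case growth rate in $k$ lies between $2^{1/3}$ and $2^{1/2}$, and its value remains open.

\appendix

\section{Basic Definitions and Concepts}\label{app:defs}
An ADMG has directed and bidirected edges and no directed cycle. We write $\pa(X)$, $\ch(X)$, $\an(X)$ and $\de(X)$ for the parents, children, ancestors and descendants of members of $X$. The last two sets include $X$. A set $A$ is \emph{ancestral} if $\an(A)=A$, and $G_A$ is the subgraph induced by $A$.

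An inner vertex of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it. A \emph{collider path} is a path with at least one edge whose inner vertices are all colliders. A path is \emph{$m$-connecting} given $Z$ if its colliders lie in $\an(Z)$ and its other inner vertices lie outside $Z$. For disjoint sets, $X\ind_m Y\mid Z$ means that no such path joins $X$ to $Y$. A distribution satisfies the \emph{global Markov property} if every $m$-separation is a conditional independence, and is \emph{faithful} if the converse holds. The \emph{augmented graph} $G^a$ is the undirected graph that joins two vertices whenever a collider path does.

\begin{fact}[{\cite[Theorem 1]{richardson}}]\label{fact:aug}
We have $X\ind_m Y\mid Z$ if and only if $Z$ separates $X$ from $Y$ in $(G_{\an(X\cup Y\cup Z)})^a$.
\end{fact}

Consider a DAG with observed vertices $V$ and some hidden vertices. Say that $u$ \emph{reaches} $v$ if there is a nontrivial directed path from $u$ to $v$ whose inner vertices are hidden. The \emph{latent projection} is the ADMG on $V$ with $u\to v$ if $u$ reaches $v$, and $u\leftrightarrow v$ if some hidden vertex reaches both. Its $m$-separations are the $d$-separations of the DAG among observed vertices \cite{nested}. The observed vertices reached by one hidden vertex form a bidirected clique, and these cliques cover all bidirected edges. This is why $h$ is at most the number of hidden variables.

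A \emph{linear Gaussian model} on $G$ is obtained by replacing each bidirected edge with a hidden common parent, and making each variable a linear function of its parents plus independent Gaussian noise of positive variance. Its distribution on $V$ is Markov to $G$. Its covariance matrix is positive definite and continuous in the parameters. Applying \cite[Theorem 3.2]{sgs} to the DAG just described gives the following.

\begin{fact}\label{fact:gauss}
Outside a Lebesgue-null set of coefficients and noise variances, a linear Gaussian model on $G$ is faithful to $G$.
\end{fact}

Let $s,t$ be nonadjacent vertices of an undirected graph. A \emph{minimal $s$--$t$ separator} is an inclusion-minimal set $\Sigma$ of other vertices that meets every $s$--$t$ path. Each vertex of $\Sigma$ has a neighbour in the component of $s$ and in the component of $t$ that remain after deleting $\Sigma$, since otherwise it could be dropped.

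\begin{fact}[\cite{takata}]\label{fact:list}
The minimal $s$--$t$ separators of a graph can be listed with polynomial delay.
\end{fact}

We use one consequence of each complexity hypothesis. Under the Strong Exponential Time Hypothesis \cite{ip}, there is no $\epsilon\in(0,1)$ for which satisfiability of CNF formulas in $n$ variables can be decided in time $(2-\epsilon)^n$ times a polynomial in their length. Under the Exponential Time Hypothesis, satisfiability of 3-CNF formulas with $q$ clauses cannot be decided in time $2^{o(q)}$ \cite{ipz}.

\section{Proofs of Theoretical Results}\label{app:proofs}
We begin with four observations.
\begin{enumerate}
\item[(O1)] The map $A\mapsto\core(A)$ is monotone. So every core lies in $K$, and a base set contained in an admissible set is admissible.
\item[(O2)] A feasible core $D$ is connected in $L$ and contains $T$. So $D\subseteq A$ implies $D\subseteq\core(A)$. If in addition $D$ is maximal and $A$ is admissible, then $\core(A)=D$.
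\item[(O3)] If $D=\core(A)$ with $A$ admissible, then $D\subseteq A_D\subseteq A$. So $A_D$ is admissible, $\core(A_D)=D$, and $\nb(D)\cap A_D=\emptyset$.
\item[(O4)] For feasible cores, $\bl(D)\subseteq\bl(D')$ if and only if $D\subseteq D'$. Indeed, $\bl$ is monotone, and $\bl(D)\subseteq\bl(D')$ gives $D\subseteq A_{D'}$, so (O2) and (O3) apply. Hence the candidates are pairwise incomparable and correspond bijectively to the maximal cores.
\end{enumerate}

The next proposition collects routine consequences of Fact~\ref{fact:aug}. For $A=V$, part (i) is the known description of the Markov blanket \cite{richardson,jpj,xiang}. For a feature set $S$, write $A(S)=\an(S\cup C\cup\{T\})$.

\begin{proposition}\label{prop:blanket}
Let $A$ be a base set and $B=\bl(\core(A))$.
\begin{enumerate}
\item[(i)] $B$ is the set of neighbours of $T$ in $(G_A)^a$. In particular, $B\subseteq\mb(T)=\bl(K)$. The inner vertices of a collider path from $T$ in $G_A$ lie in $\core(A)$.
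\item[(ii)] If $B\subseteq S\subseteq A\setminus\{T\}$, then $T\ind_m A\setminus(S\cup\{T\})\mid S$.
\item[(iii)] If $A$ is admissible, then $B$ is a separating subset of $M$.
\item[(iv)] If $S$ is a separating set, then $A(S)$ is admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $T=v_0,v_1,\dots,v_n$ be a collider path in $G_A$. Its first edge, if $n\ge2$, has an arrowhead at $v_1$, and the edges between inner vertices are bidirected. So $v_0,\dots,v_{n-1}\in\core(A)$. The last edge is either an edge of $L$ or is $v_{n-1}\gets v_n$. In both cases $v_n\in B$.

Conversely, a path in $L$ from $T$ to $v\in\core(A)\setminus\{T\}$, taken inside $\core(A)$, gives a collider path in $G_A$ with an arrowhead at $v$. A parent of $v$ outside $\core(A)$ lies in $A$, and can be appended to give another collider path. A parent of $T$ is joined to $T$ by a single edge.

(ii) The union of the three sets is the ancestral set $A$, and $S$ contains every neighbour of $T$ in $(G_A)^a$. Apply Fact~\ref{fact:aug}.

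(iii) By the definition of $F$, the set $A$ is admissible if and only if $B\cap C=\emptyset$. Now use (i), and (ii) with $S=B$.

(iv) Otherwise, by the same equivalence and (i), some context variable is adjacent to $T$ in $(G_{A(S)})^a$. By Fact~\ref{fact:aug}, $S$ is then not separating.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The first assertion is Proposition~\ref{prop:blanket}(iii). For the second, suppose that $S'$ is a feature set, $S'\cup C\subseteq W\subseteq V\setminus\{T\}$, and $T\ind W\setminus S'\mid S'$. The conditional law of $T$ given $W$ is then its law given $S'$. So $\E[\ell(T,f_{S'}(S'))\mid W]\le\E[\ell(T,\gamma(W))\mid W]$ for every measurable $\gamma$. Taking conditional expectations given $C$ yields
\begin{equation}\label{eq:bayes}
\E[\ell(T,f_{S'}(S'))\mid C]\le\E[\ell(T,\gamma(W))\mid C].
\end{equation}

Let $S$ be separating. By Proposition~\ref{prop:blanket}(iv), $D_0=\core(A(S))$ is feasible. Choose a maximal core $D\supseteq D_0$, and put $B_0=\bl(D_0)$ and $B=\bl(D)$. By Proposition~\ref{prop:blanket}(ii), inequality \eqref{eq:bayes} applies with $S'=B_0$, $W=A(S)\setminus\{T\}$ and $\gamma=g$. Since $B$ is separating and contains $B_0$, it also applies with $S'=B$, $W=B\cup C$ and $\gamma=f_{B_0}$. The two inequalities together give the claim.
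\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $B=\bl(D)$ for a maximal core $D$. If a separating set $S$ contains $B$, then $D\subseteq A(S)$. By (O2) and Proposition~\ref{prop:blanket}(iv),
\begin{equation}\label{eq:unique}
\core(A(S))=D .
\end{equation}
So $S$ contains no other candidate.

Let $G'$ be the subgraph of $G$ on $V$ that keeps the directed edges with head in $D$ and the bidirected edges with both ends in $D$. The component of $T$ in its link graph is $D$, and the parents of $D$ are unchanged. So the Markov blanket of $T$ in $G'$ is $B$. By Fact~\ref{fact:gauss}, choose a linear Gaussian model faithful to $G'$, and write $\rho(S)=\Var(T\mid S)$.

Proposition~\ref{prop:blanket}(ii), applied to $G'$ with $A=V$, gives $\rho(B)=\rho(V\setminus\{T\})$. Each $b\in B$ is adjacent to $T$ in $(G')^a$. By Fact~\ref{fact:aug} and faithfulness, its partial correlation with $T$ given all other variables is nonzero. Hence every feature set $S$ that omits some $b\in B$ satisfies
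\[
\rho(S)\ge\rho(V\setminus\{T,b\})>\rho(V\setminus\{T\})=\rho(B).
\]

Our model is also a linear Gaussian model on $G$, with some coefficients equal to zero. By continuity and Fact~\ref{fact:gauss}, there is a nearby model that is faithful to $G$ and still satisfies the finitely many inequalities $\rho(S)>\rho(B)$ for $S\not\supseteq B$. Fix this model. For separating $S$ we have $\E[(T-f_S(S))^2\mid S,C]=\rho(S)$, so the risk of $S$ is $\rho(S)$ in every domain. If also $S\supseteq B$, then \eqref{eq:unique} and Proposition~\ref{prop:blanket}(ii) give $\rho(S)=\rho(B)$. Thus the best separating sets are exactly those that contain $B$.

It follows that every search space contains a separating superset of each candidate, and that these supersets are distinct. So it has at least $|\cB|$ members.
\end{proof}

Part (c) rests on the next two propositions.

\begin{proposition}[A seed determines its core]\label{prop:decode}
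Let $J$ be a base set. If $T\in X(J)$, then $\core(X(J))$ is a feasible core. If $J$ is a seed of a maximal core $D$, then $T\in X(J)$ and $\core(X(J))=D$.
\end{proposition}

\begin{proof}
Call $X\subseteq K\setminus F$ \emph{closed} if $\req_J(x)\subseteq X$ for all $x\in X$. The deletion process ends in a closed set and never deletes a member of a closed set. So $X(J)$ is the largest closed set.

Let $X=X(J)$ contain $T$, and consider the base set $A=J\cup\an(X)$. The second part of $\req_J$ gives $A\cap K\subseteq J\cup X$. Suppose that $y\in A$ is adjacent in $L$ to some $x\in X$. Then $y\in K$, so $y\in J\cup X$. If $y\in J$, the first part of $\req_J(x)$ gives $y\in X$. So no edge of $L$ joins $X$ to $A\setminus X$, and $\core(A)=\core(X)\subseteq K\setminus F$. Thus $A$ is admissible and $\core(X)$ is feasible.

Now let $J$ be a seed of $D$, and let $x\in D$. By \eqref{eq:seed} and (O3),
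\[
\nb(x)\cap J\subseteq\nb(x)\cap A_D\subseteq D,\qquad
(\an(x)\cap K)\setminus J\subseteq(A_D\cap K)\setminus J\subseteq D .
\]
So $D$ is closed, and $T\in D\subseteq X(J)$. The feasible core $\core(X(J))$ contains $D$ by (O2), and equals $D$ by maximality.
\end{proof}

\begin{proposition}[Few seeds suffice]\label{prop:seeds}
The call $\textsc{Seeds}(\emptyset,M_0)$ outputs at most $2^{\lfloor r/2\rfloor}$ base sets in time $2^{r/2}\poly(|V|)$. They include a seed of every maximal core.
\end{proposition}

\begin{proof}
A call that does not branch forms at most $2^{\min(|U|,|Z|)}\le2^{\lfloor|Q|/2\rfloor}$ sets. A call that branches makes two calls, each with $|Q|$ smaller by two. The bounds on the output and on the time follow by induction on $|Q|$.

Fix a maximal core $D$. Say that a call $(I,Q)$ \emph{fits} if
\[
I\subseteq A_D\cap M_0\subseteq I\cup Q .
\]
The first call fits. Suppose that a fitting call branches on $u\prec v\prec w$, and recall that $A_D$ is ancestral. If $v\in A_D$, then $u\in A_D$ and the first subcall fits. If $v\notin A_D$, then $w\notin A_D$ and the second subcall fits. So some call $(I,Q)$ fits and does not branch.

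In that call, the set $Y=U\cap\an(D\cap Z)$ belongs to $\mathcal{Y}$ under either definition of $\mathcal{Y}$. We claim that the output $J=\an(C\cup\{T\}\cup I\cup Y)$ is a seed of $D$. It is contained in $A_D$, because $C$, $\{T\}$, $I$ and $Y$ are.

Suppose that some $x\in A_D\cap K$ lies outside $D\cup J$. Since $\an(C)\subseteq J$, we have $x\prec d$ for some $d\in D$. Since $J$ is ancestral, $d\notin J$. Thus $x$ and $d$ both lie in $K\setminus J$, which is contained in $M$ by Proposition~\ref{prop:blanket}(i). They are comparable, so they lie in $M_0$. They also lie in $A_D\setminus I$, and hence in $Q$. Now $x\prec d$ gives $x\in U$. It also gives $d\in Z$, because $Q$ has no chain of three elements. So $x\in Y\subseteq J$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and correctness of \cbs]
By Propositions~\ref{prop:decode} and~\ref{prop:seeds}, Step 2 records at most $2^{\lfloor r/2\rfloor}$ feasible cores, including all maximal ones. Hence
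\[
|\cB|\le2^{\lfloor r/2\rfloor}\le2^{\lfloor k/2\rfloor}.
\]

It remains to check that Step 3 keeps exactly the maximal cores. If $\an(D\cup C\cup\{v\})$ is admissible for some $v\in\nb(D)$, then its core contains $D\cup\{v\}$, so $D$ is not maximal. Conversely, let $D\subsetneq D'$ with $D'$ feasible. As $D'$ is connected, it contains some $v\in\nb(D)$. The set $\an(D\cup C\cup\{v\})$ lies in $A_{D'}$, so it is admissible by (O1).

Steps 2 and 3 take polynomial time for each set $J$, and repetitions are removed by sorting. The total time to list $\cB$ is $2^{r/2}\poly(|V|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The bound and the algorithm in terms of $r$ were just proved. If $T\in F$, then $\cB=\emptyset$, so assume that $T\notin F$. Let $L^+$ be the subgraph of $L$ induced by $K$, together with a new vertex $t$ adjacent to every vertex of $F\cap K$. For a minimal $T$--$t$ separator $\Sigma$ of $L^+$, put $A^\Sigma=V\setminus\de(\Sigma)$. This set is ancestral and avoids $\Sigma$. It is therefore admissible whenever it contains $C\cup\{T\}$.

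\emph{Every maximal core $D$ is the core of an admissible set $A^\Sigma$.} Since $D\cap F=\emptyset$, the set $\nb(D)$ meets every $T$--$t$ path in $L^+$. Choose a minimal separator $\Sigma\subseteq\nb(D)$. By (O3), the ancestral set $A_D$ avoids $\Sigma$, and hence $A_D\subseteq A^\Sigma$. So $A^\Sigma$ is admissible, and its core is $D$ by (O2).

Thus $|\cB|$ is at most the number of minimal $T$--$t$ separators of $L^+$. By Fact~\ref{fact:list} and the test of Step 3, we can list $\cB$ in polynomial time per separator. Running this procedure alongside \cbs\ gives the time $\mu\cdot\poly(|V|)$, once we have shown that there are at most $\min\{2^h,\sigma(m)\}$ separators.

\emph{The bound $2^h$.} We adapt the argument of \cite{korhonen}. Let the bidirected cliques $H_1,\dots,H_h\subseteq K$ cover the bidirected edges inside $K$. Let $X_T$ and $X_t$ be the components of $T$ and $t$ in $L^+-\Sigma$. The set $X_T\cup\Sigma$ consists of $T$ and all vertices that have a neighbour in $X_T$. Therefore
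\[
X_T\cup\Sigma=\{T\}\cup\ch(T)\cup\bigcup_{i:\,H_i\cap X_T\ne\emptyset}H_i ,
\]
and this set takes at most $2^h$ values. It determines $X_t$, which is the component of $t$ after its deletion. In turn $\Sigma$ is the set of vertices outside $X_t$ with a neighbour in $X_t$.

\emph{The bound $\sigma(m)$.} A vertex of $K\setminus\{T\}$ with no bidirected edge is adjacent in $L^+$ to $T$, possibly to $t$, and to nothing else. If it is adjacent to $t$, it lies in every separator. Otherwise it lies in no minimal separator. Deleting all such vertices preserves the number of minimal separators and leaves $m$ vertices besides $T$ and $t$.

\emph{Attainment.} Let $\Gamma$ be an undirected graph on $W\cup\{s,t\}$, with $s$ and $t$ nonadjacent. We may discard the vertices of $W$ that lie on no $s$--$t$ path. Build an ADMG on $W\cup\{T,c\}$, with $C=\{c\}$, as follows. Put $T\to u$ for each neighbour $u$ of $s$, put $c\to u$ for each neighbour $u$ of $t$, and put $u\leftrightarrow v$ for each edge of $\Gamma$ inside $W$. For each $u\in W$ not adjacent to $s$, add a new feature $u'$ with $u\to u'\gets T$. For the neighbours of $s$, write $u'=u$.

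Then $L^+$ is $\Gamma$, with $s$ renamed $T$ and some leaves attached to $T$. So the two graphs have the same minimal separators. For each such $\Sigma$ we have $\de(\Sigma)=\Sigma\cup\{u':u\in\Sigma\}$, and $A^\Sigma$ is admissible. Every $u'$ is a child of $T$, so $D_\Sigma=\core(A^\Sigma)$ contains $u'$ if and only if $u\notin\Sigma$. Hence $D_\Sigma\subseteq D_{\Sigma'}$ implies $\Sigma'\subseteq\Sigma$, and then $\Sigma'=\Sigma$ by minimality.

Each $D_\Sigma$ lies in a maximal core, and we showed that every maximal core has the form $D_{\Sigma'}$. So the sets $D_\Sigma$ are distinct maximal cores. Therefore $|\cB|$ equals the number of minimal $s$--$t$ separators of $\Gamma$, while $m\le|W|$ and $k\le2|W|$.

An extremal $\Gamma$ with $|W|=j$ attains $\sigma(j)$ and gives $N(2j)\ge\sigma(j)$. No instance with $m\le j$ has more candidates, since $\sigma$ is nondecreasing. Next let $\Gamma$ consist of $q$ internally disjoint $s$--$t$ paths with two inner vertices each. It has $2^q$ minimal separators, and the resulting ADMG has $h=q$, $r=2q$ and $k=3q$. Taking $q=j$, $\lfloor j/2\rfloor$ and $\lfloor j/3\rfloor$ gives the remaining lower bounds.
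\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Take a CNF formula with variables $z_1,\dots,z_n$ and $q$ clauses. We may assume that every variable occurs, and that none occurs twice in a clause. Replace each clause $l_1\vee\dots\vee l_p$ by the $p$ \emph{terms}
\[
\neg l_1\wedge\dots\wedge\neg l_{i-1}\wedge l_i\qquad(1\le i\le p).
\]
Terms from different clauses are regarded as distinct. An assignment satisfies exactly one term of each clause that it satisfies, and no term of any other clause.

The graph has a target $T$, one context variable $c$, a feature $X_i$ for each variable, and a feature $Y_\tau$ for each term. Its directed edges are $c\to X_i$ and $T\to Y_\tau$ for all $i$ and $\tau$, and $X_i\to Y_\tau$ whenever $\tau$ contains the literal $z_i$. For each $i$, the vertex $X_i$ and the $Y_\tau$ whose terms contain $\neg z_i$ form a bidirected clique. Thus $h\le n$ and $F=\{c,X_1,\dots,X_n\}$.

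Suppose that $S$ contains $Y_\tau$ and $Y_{\tau'}$, where $\tau$ contains $z_i$ and $\tau'$ contains $\neg z_i$. Then $X_i\in A(S)$, and the path $T\to Y_{\tau'}\leftrightarrow X_i$ puts $X_i$ in $\core(A(S))$. By Proposition~\ref{prop:blanket}(iv), $S$ is not separating. Hence the terms that appear in a separating set are all satisfied by one assignment.

Conversely, given an assignment, let $A$ consist of $T$, $c$, the $X_i$ with $z_i$ true, and the $Y_\tau$ with $\tau$ satisfied. This is a base set, and no edge of $L$ joins an $X_i\in A$ to another vertex of $A$. So $A$ is admissible, and $\bl(\core(A))$ is a separating set containing every satisfied $Y_\tau$.

Let $T$, $c$, the $X_i$ and noise terms $\varepsilon_\tau$ be independent standard Gaussians, and put $Y_\tau=T+\varepsilon_\tau$. This is a linear Gaussian model on the graph, with an integer covariance matrix. If $S$ contains exactly $j$ of the $Y_\tau$, then $\Var(T\mid S)=1/(1+j)$. So a best separating set contains $q$ of the $Y_\tau$ if and only if the formula is satisfiable.

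The construction takes polynomial time and has $h\le n$, which proves the first claim. For a 3-CNF formula it has $k\le n+3q\le6q$, which proves the second.
\end{proof}

The covariance matrix in this reduction need not be faithful, but by Fact~\ref{fact:gauss} it is a limit of faithful ones. In all sufficiently close models, a best separating set still maximizes $j$. The lower bounds therefore also apply to algorithms that receive a rounded covariance matrix of a faithful model.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
By (O1), $\cB$ is empty exactly when $\an(C\cup\{T\})$ is inadmissible. By (O3) and Step 3, one can check in polynomial time that a given set is a maximal core. Two distinct maximal cores certify that $|\cB|\ge2$. So the problem is in coNP.

For hardness, take a formula with variables $z_1,\dots,z_n$ and clauses $l_{j1}\vee l_{j2}\vee l_{j3}$ for $1\le j\le q$, where $q\ge1$. The vertices are $T$, one context variable $c$, the $2n$ literals, a vertex $w$, and vertices $y_{j1},y_{j2},y_{j3}$ for each clause. The edges are as follows.
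\begin{itemize}
\item $T\to z_1$ and $T\to\neg z_1$.
\item Bidirected edges join both literals of $z_i$ to both literals of $z_{i+1}$ for $i<n$, and both literals of $z_n$ to $w$.
\item Each clause has a path $w\leftrightarrow y_{j1}\leftrightarrow y_{j2}\leftrightarrow y_{j3}\gets c$.
\item Each $y_{ji}$ has a directed edge to the literal $\neg l_{ji}$.
\end{itemize}
This is an ADMG, and $F=\{c,y_{13},\dots,y_{q3}\}$.

The set $V\setminus\{w\}$ is admissible, and its core $D_0$ consists of $T$ and all the literals. We have $\nb(D_0)=\{w\}$, and $\an(D_0\cup\{c,w\})=V$ is inadmissible. So $D_0$ is maximal. Every feasible core that omits $w$ lies in $D_0$. Hence $|\cB|\ge2$ if and only if $w\in\core(A)$ for some admissible $A$.

Suppose that such an $A$ exists. A path from $T$ to $w$ in $L$ passes through a literal of every variable, so $A$ contains one for each variable. Choose one for each and make it true. If clause $j$ were false, then $A$ would contain $\neg l_{j1},\neg l_{j2},\neg l_{j3}$, and hence their parents $y_{j1},y_{j2},y_{j3}$. This would put $y_{j3}$ in $\core(A)\cap F$. So the formula is satisfiable.

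Conversely, take a satisfying assignment, and let $A$ be the set of ancestors of $T$, $c$, $w$ and the true literals. Then $w\in\core(A)$, and $y_{ji}\in A$ exactly when $l_{ji}$ is false. Every clause path therefore has a vertex outside $A$. So no $y_{j3}$ lies in $\core(A)$, and $A$ is admissible.

Thus $|\cB|=1$ if and only if the formula is unsatisfiable. Finally, suppose that some algorithm lists $\cB$ in time polynomial in $|V|+|\cB|$. Run it on this graph for the time it is allowed when $|\cB|=1$. It stops within that time with exactly one candidate if and only if the formula is unsatisfiable. This would give $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Under the hypotheses, independence and $m$-separation coincide. Let $S$ be maximal among the separating subsets of $M$, and put $B_0=\bl(\core(A(S)))$. By Proposition~\ref{prop:blanket}(ii)--(iv), $S\cup B_0$ is a separating subset of $M$. So $B_0\subseteq S$.

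If $v\in S\setminus B_0$, then $T\ind_m v\mid S\setminus\{v\}$ by Proposition~\ref{prop:blanket}(ii). If $v\in B_0$, then Proposition~\ref{prop:blanket}(i) gives a collider path from $T$ to $v$ whose inner vertices lie in $B_0\setminus\{v\}$. This path is $m$-connecting given $S\setminus\{v\}$. Hence $S^\flat=B_0$, and in particular $S^\flat$ is contained in a candidate.

Each candidate $B$ extends to a maximal separating subset $S$ of $M$, and then $S^\flat=B$ by \eqref{eq:unique}. The candidates are pairwise incomparable by (O4), so they are exactly the maximal sets among the $S^\flat$.
\end{proof}

\end{document}
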